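\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\VAR}{\mathrm{VAR}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sparse-Encoding Descent: Competing with Every Ranking of Sleeping Experts in Time $2^{\widetilde O(N^{1/4})}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm for $N$ adversarial sleeping experts whose loss is at most $1+\eps$ times that of every ranking and every Plackett--Luce (PL) comparator, plus $B=\exp(N^{1/4}\,\mathrm{polylog}(N/\eps))$. It takes time $B$ per round, and $B$ does not depend on the horizon. The best published exponent we know is $1/3$, for the special case of learning disjunctions from i.i.d.\ data. We also show that the second-order bound claimed by \citet{zhang} cannot hold for any algorithm, and we replace it by a bound with a matching lower bound.
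\end{abstract}

\section{From Rank-Induced PL Mirror Descent}

In round $t$ an adversary reveals a nonempty awake set $E_t\subseteq[N]$, where $N\ge2$. The learner plays $p_t\in\Delta(E_t)$ and then sees losses $\ell_{t,i}\in[0,1]$ for $i\in E_t$. Three lines of earlier work frame our results.

\subsection{Rankings and PL Comparators}
A ranking $\sigma$ plays its highest awake expert $\sigma(E_t)$. A positive vector $u\in\Delta([N])$ plays $\tilde u_t(i)=u_i\ind\{i\in E_t\}/u(E_t)$. We write $L_T(\sigma)$ and $L_T(u)$ for their total losses, and
\[
\Reg_T(u)=\sum_{t\le T}\ip{p_t}{\ell_t}-L_T(u),\qquad
V_T=\sum_{t\le T}\sum_{i\in E_t}p_t(i)\big(\ell_{t,i}-\ip{p_t}{\ell_t}\big)^2 .
\]
Let $\PL_u$ be the law of the ranking obtained by sampling without replacement from $u$. Under this law $\sigma(E_t)\sim\tilde u_t$, so
\begin{equation}\label{eq:mix}
L_T(u)=\E_{\sigma\sim\PL_u}L_T(\sigma).
\end{equation}
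Conversely, each ranking is a limit of geometrically decaying vectors $u$ \citep{bergam}.

\subsection{The Claimed Second-Order Bound}
Theorem~1 of \citet{zhang} asserts that an algorithm with $O(N)$ time per round, prior $\pi$ and temperature $\tau$ satisfies, for all $u$,
\begin{equation}\label{eq:claim}
\Reg_T(u)\le C\,\frac{\sqrt N}{\tau}\sqrt{V_T\big(\KL(u\|\pi)+\ln\ln(1+T)\big)} .
\end{equation}
Its proof applies a mirror descent inequality to a surrogate that is not convex in the scores. Section~\ref{sec:lower} shows that \eqref{eq:claim} fails for every algorithm and every fixed $\tau$. Two questions remain: how fast can one compete with all $u$, and what is the correct form of \eqref{eq:claim}?

\subsection{Known Algorithms and Hardness}
Exponential weights over all $N!$ rankings has the optimal regret $\Theta(\sqrt{TN\ln N})$ \citep{kns}, and \citet{bergam} give a second-order version. Polynomial-time algorithms are known when two experts are awake \citep{hks}, or with approximation factor $N$ \citep{ewlk}.

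\citet{ks} showed that the general problem contains agnostic learning of disjunctions, and hence PAC learning of DNF. For disjunctions with i.i.d.\ data, polynomial regression takes time $2^{\widetilde O(\sqrt N)}$ \citep{kkms}, and no fixed feature space does better \citep{klsh}. \citet{dkr} lowered the time to $2^{\widetilde O(N^{1/3})}$, the bound still used by \citet{patel}. This matches the exponent of \citet{klse} for DNF.

\subsection{Motivation for a Sparse Encoding}
An awake expert $i$ equals $\sigma(E_t)$ exactly when $E_t$ misses the set of experts ranked above $i$. This suggests the following plan.
\begin{itemize}
\item Re-encode the awake sets online, so that disjointness is almost always preserved and intersections always have size $\widetilde O(\sqrt N)$.
\item Approximate disjointness in the new encoding by a polynomial of degree $\widetilde O(N^{1/4})$.
\item Learn the coefficients by gradient descent, charging every error to the learner's own loss.
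\end{itemize}
The first step is our main contribution. Shrinking intersections before applying Chebyshev polynomials is the strategy of \citet{klse} and \citet{dkr}. Our encoder borrows density increments and positivity of moments from \citet{km}, and the potential argument of \citet{blackwell}. The exponent $1/4$ also appears in work of \citet{bgk} on the quantum communication cost of disjointness under known product distributions; we do not use their result.

\section{Sparse-Encoding Descent (SED)}

\subsection{Algorithm}
Fix $\eps\in(0,1]$. Let $k$ be the least even integer with $k\ge C_0\log_2(N/\eps)$, where $C_0$ is a large universal constant, and put
\[
h=k^4,\qquad d=64h^6k,\qquad R=\lceil 2k\sqrt N\rceil,\qquad Q=\lceil\exp(k^{53})\rceil .
\]
All norms are Euclidean. Let $U\subseteq[N]$ have size $n\ge1$. For nonempty $X\subseteq U$, let $\bar X$ be the uniform probability vector on $X$. We use three notions.
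\begin{itemize}
\item A \emph{direction} is a nonnegative unit vector in $\mathbb R^U$. Its \emph{top sets} are the sets of its $j$ largest coordinates, $1\le j\le n$, with ties broken by index.
\item A nonempty $A\subseteq U$ is \emph{heavy for $X$} if $|X\cap A|\ge k^3|X|\sqrt{|A|/n}$. This forces $|A|\le n/2$.
\item Let $M\in\mathbb R^{U^j}$ be a tensor, and let $M_S$ be its slice with the leading indices fixed to the string $S$. For $0\le|S|<j$ and $M_S\ne0$, the direction $i\mapsto\|M_{Si}\|/\|M_S\|$ is a \emph{link} of $M$.
\end{itemize}

The encoder is a tree of \emph{nodes}. Each node has a universe $U$, whose size we always call $n$. The root has universe $[N]$. Each node owns a tree of \emph{cells}. A cell $c$ has a fixed direction $v_c$, a fixed level $\lambda_c$, and the set
\[
U_c=\{i\in U: v_c(i)\ge 1/(4h\sqrt n)\}.
\]
The first cell of a node has $v_c=\ind_U/\sqrt n$ and $\lambda_c=1/\sqrt n$.

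A cell also has a \emph{buffer} and a \emph{store}, both initially empty, which hold probability vectors $x$ with weights $a$. A \emph{flush} moves the buffer into the store, and the \emph{version} $r_c$ counts the flushes so far. With sums taken over the store, let
\[
m_c=N^d+\sum a,\qquad M_c=\sum a\,x^{\otimes d},\qquad Z_c=\sum a\,\big(x-\ip{x}{v_c}v_c\big)^{\otimes k}.
\]
Each cell $c$ has the following children, which are never deleted or shared:
\begin{itemize}
\item for each link of a current or past $M_c$, a child cell with that direction and level $(1+1/d)\lambda_c$;
\item for each top set $A$ of $v_c$ with $|A|\le n/2$, an \emph{explicit} child node with universe $A$;
\item for each top set $A$ of a link of a current or past $Z_c$ with $|A|\le n/2$, a \emph{latent} child node with universe $A$.
\end{itemize}
A \emph{key} is a pair consisting of a cell and a version. Keys are numbered in order of creation.

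\begin{algorithm}[h]
\caption{One round of the encoder}\label{alg:enc}
\begin{algorithmic}
\State Receive $E_t$. Set $K_t\gets\emptyset$, visit the root, and output $K_t$.
\State Receive $a_t\in[0,1]$ and give weight $a_t$ to each deposit of this round.
\State Flush every cell $c$ whose buffer has weight at least $N^{-d}m_c$.
\Procedure{Visit}{node with universe $U$}
\State $X\gets E_t\cap U$
\While{$X\neq\emptyset$}
  \State $c\gets$ the first cell of the node
  \While{$\ip{v_c}{\bar X}<h/\sqrt n$ and some link $v$ of $M_c$ has $\ip{v}{\bar X}\ge(1+1/d)\lambda_c$}
     \State $c\gets$ the child cell of $c$ with direction $v$
  \EndWhile
  \If{$\ip{v_c}{\bar X}\ge h/\sqrt n$}
     \State Choose a top set $A$ of $v_c$ that is heavy for $X$. \Comment{Lemma~\ref{lem:heavy}}
     \State Visit the explicit child of $c$ with universe $A$, and set $X\gets X\setminus A$.
  \Else
     \State Deposit $\bar X$ in the buffer of $c$, and add the key $(c,r_c)$ to $K_t$.
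     \State Visit all latent children of $c$.
     \State If $|X\setminus U_c|>|X|/2$, \emph{abort} this call. Otherwise set $X\gets X\setminus U_c$.
  \EndIf
\EndWhile
\EndProcedure
\end{algorithmic}
\end{algorithm}

The learner uses the further parameters
\[
D=\lceil(k+1)\sqrt R\rceil,\quad P=(Q+1)^D,\quad G=\frac{16N^2}{\eps},\quad
\eta=\frac{\eps}{4NG^2P},\quad B_0=\frac{N4^DP}{2\eta}+2NGQ .
\]
Its feature vector has the coordinates $\phi_t(S)=\ind\{S\subseteq K_t\}$ for $S\subseteq[Q]$ with $|S|\le D$. There are at most $P$ of them.

\begin{algorithm}[h]
\caption{Sparse-Encoding Descent (SED)}
\begin{algorithmic}
\State Start a new encoder and set $w_i\gets0$ for all $i\in[N]$.
\For{$t=1,2,\dots$}
\State Pass $E_t$ to the encoder and compute $s_{t,i}=\ip{w_i}{\phi_t}$ for $i\in E_t$.
\State Let $I_t=\{i\in E_t:s_{t,i}\ge\eps/(8N)\}$.
\State Play $p_t(i)\propto s_{t,i}\ind\{i\in I_t\}$, or uniformly on $E_t$ if $I_t=\emptyset$.
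\State Let $\ell'_{t,i}=\ell_{t,i}-\min_{j\in E_t}\ell_{t,j}$, and pass $a_t=\ip{p_t}{\ell'_t}$ to the encoder.
\State If some $j\in E_t$ has $s_{t,j}\ge2$, pick one and set $g_{t,i}=a_t\ind\{i=j\}$ for $i\in E_t$.
\State Otherwise set $g_{t,i}=\ell'_{t,i}\ind\{i\in I_t\}-a_t$ for $i\in E_t$.
\State Update $w_i\gets w_i-\eta g_{t,i}\phi_t$ for $i\in E_t$.
\State If the sum of the $a_t$ since the last start has reached $8B_0/\eps$, reset the encoder and all $w_i$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection*{Implementation Notes}
Buffers and stores are kept as running sums. All choices are made by a fixed rule. We count real arithmetic operations, including comparisons, square roots and exponentials. The powers of $k$ have not been optimized.

\subsection{Explicit Regret Bounds}
Let $\Lambda_T(u)=L_T(u)-\sum_{t\le T}\min_{i\in E_t}\ell_{t,i}$.

\begin{theorem}[All comparators in subexponential time]\label{thm:main}
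There is a universal $C$ such that the following holds with $B=\exp\big(CN^{1/4}\ln^{55}(N/\eps)\big)$. SED is deterministic and uses at most $B$ operations per round. For every sequence of awake sets and losses, every $T$, and every positive $u\in\Delta([N])$,
\[
\sum_{t=1}^T\ip{p_t-\tilde u_t}{\ell_t}\le\eps\,\Lambda_T(u)+B .
\]
The same bound holds with any ranking in place of $u$.
\end{theorem}

The theorem rests on the following property of the encoder.

\begin{lemma}[Sparse encoding]\label{lem:enc}
Run Algorithm~\ref{alg:enc} on any finite stream $(E_t,a_t)$ of total weight $W=\sum_ta_t\le\exp(e^k)$. It creates at most $Q$ keys and uses at most $Q$ operations per round. For every $Y\subseteq[N]$ there is a set of keys $K^\star_Y$ such that:
\begin{enumerate}
\item[(i)] $|K_t\cap K^\star_Y|\le R$ in every round;
\item[(ii)] the equivalence $K_t\cap K^\star_Y=\emptyset\iff E_t\cap Y=\emptyset$ holds outside a set of rounds of total weight at most $16R2^{-k}W+Q$.
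\end{enumerate}
\end{lemma}

\begin{proof}[Outline of both proofs]
A vector is deposited only when no link improves on the level of its cell. This makes $Z_c$ very small. Hence either $Y\cap U_c$ meets nearly every deposit, or it is covered by a few latent children. The sum of $\sqrt{|U|}$ over the nodes needed for $Y$ halves at each depth, which gives (i). By (i), a polynomial of degree $D$ in $|K_t\cap K_Y^\star|$ tests disjointness and stays bounded even when the encoder errs. Gradient descent competes with these polynomials. Appendix~A gives the full proofs.
\end{proof}

\begin{corollary}[Rank benchmark]\label{cor:rank}
Let $L^\star=\min_\sigma L_T(\sigma)$ and $\VAR_T^{\max}=\sum_t\max_{p\in\Delta(E_t)}\mathrm{Var}_{i\sim p}(\ell_{t,i})$. Then
\[
\sum_{t\le T}\ip{p_t}{\ell_t}-L^\star\le\eps\min\Big\{L^\star,\,2\sqrt{T\,\VAR_T^{\max}}\Big\}+B .
\]
For binary losses the regret is also at most $4\eps\VAR_T^{\max}+B$.
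\end{corollary}
\begin{proof}
Let $b_t$ be the range of $\ell_t$ on $E_t$. Then $\Lambda_T(\sigma)\le\min\{L_T(\sigma),\sum_tb_t\}$ and $\VAR_T^{\max}=\sum_tb_t^2/4$. Apply Cauchy--Schwarz, or $b_t=b_t^2$ in the binary case.
\end{proof}

\begin{corollary}[Decision lists]
On any sequence of labeled examples in $\{0,1\}^n$, one can predict online with at most $(1+\eps)\,\mathrm{OPT}+B$ expected mistakes, in time $O(B)$ per round. Here $\mathrm{OPT}$ is the number of mistakes of the best decision list, and $N=4n+2$. Disjunctions are a special case.
\end{corollary}
\begin{proof}
Take one expert for each pair of a label and a test, where a test is a literal or the constant true. The expert is awake when its test holds, and it predicts its label. Every decision list is then computed by a ranking.
\end{proof}

If exponential time is allowed, \eqref{eq:claim} can be repaired in its original form. The regret analysis below is the standard one of \citet{cms}, and the implementation is a path kernel \citep{tw}. What we add is the bound on $J(u)$.

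\begin{theorem}[Corrected second-order bound]\label{thm:second}
Fix a positive prior $\pi$ and $\Gamma\ge1$. There is an algorithm that uses $O(N2^N)$ operations per round, commits to a distribution over rankings before seeing $E_t$, and satisfies, for all $T$ and $u$,
\[
\Reg_T(u)\le\Big(2+\frac{J(u)}{\Gamma}\Big)\sqrt{\Gamma V_T}+J(u),
\qquad J(u):=\KL(\PL_u\|\PL_\pi)\le\frac{9\ln(eN)}{\min_i\pi_i}\,\KL(u\|\pi).
\]
In particular, let $\pi$ be uniform, $\kappa\ge1/N$ and $\Gamma=9N\min\{\kappa,1\}\ln(eN)$. Then $\Reg_T(u)\le3\sqrt{\Gamma V_T}+\Gamma$ whenever $\KL(u\|\pi)\le\kappa$.
\end{theorem}
The proof is in Appendix~B.

\begin{remark}[An obstacle to merging the two theorems]
Suppose an algorithm had time $B$ per round and regret $B(1+\sqrt{V_T})$. For uniform $x\in\{0,1\}^{N-1}$, wake expert $N$, which predicts $0$, and the experts with $x_i=1$, which predict $1$. If the label is a parity of $j$ bits flipped with probability $1/4$, the ranking that computes their disjunction has error $1/2-2^{-j-1}$. So $O(B^24^j)$ rounds would distinguish such labels from random ones. For $B$ as in Theorem~\ref{thm:main} and $j=\lceil\log_2B\rceil$, this takes time $2^{O(j)}$. The algorithms we know for that problem take time $N^{\Omega(j)}$.
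\end{remark}

\section{Minimax Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\pi$ be uniform, $8/N\le\kappa\le1$ and $T\ge\kappa N\log_2(\kappa N)$. For every algorithm there are a sequence with $|E_t|\le2$ and a positive $u$ with $\KL(u\|\pi)\le\kappa$ such that
\[
\E\,\Reg_T(u)\ge c\sqrt{T\kappa N\ln(\kappa N)},
\]
where $c>0$ is universal.
\end{theorem}

The proof, in Appendix~C, places a ranking lower bound of the kind given by \citet{kns} on about $\kappa N$ experts to which $u$ assigns almost no weight.

Since $V_T\le T/4$, the leading term of Theorem~\ref{thm:second} is optimal for the uniform prior and all $\kappa\ge N^{-1/2}$. With $\kappa=1$ and $T=N^2$, the lower bound is $\Omega(\sqrt{TN\ln N})$, whereas the right side of \eqref{eq:claim} is $O(\sqrt{TN\ln\ln N}/\tau)$. This refutes \eqref{eq:claim}.

\section{Conclusion}
Time $2^{\widetilde O(N^{1/4})}$ suffices to compete with all rankings and PL comparators on adversarial sequences, up to a factor $1+\eps$ and a horizon-free additive term. SED does not run in polynomial time, does not commit to a distribution over rankings, and does not have a $\sqrt{V_T}$ bound. Theorem~\ref{thm:second} has the last two properties, at exponential cost. We do not claim that the exponent $1/4$ is optimal.

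\begin{thebibliography}{99}\small
\bibitem[Bergam et~al.(2022)]{bergam} N.~Bergam, A.~\"Ozcan, and D.~Hsu. Second-order bounds for sleeping experts. Technical report, Columbia University, 2022. Cited as described by Zhang (2025).
\bibitem[Blackwell(1956)]{blackwell} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 1956.
\bibitem[Bottesch et~al.(2015)]{bgk} R.~Bottesch, D.~Gavinsky, and H.~Klauck. Correlation in hard distributions in communication complexity. \emph{RANDOM}, 2015.
\bibitem[Cesa-Bianchi et~al.(2007)]{cms} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 2007.
\bibitem[Diakonikolas et~al.(2025)]{dkr} I.~Diakonikolas, D.~Kane, and L.~Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.
\bibitem[Emamjomeh-Zadeh et~al.(2021)]{ewlk} E.~Emamjomeh-Zadeh, C.-Y.~Wei, H.~Luo, and D.~Kempe. Adversarial online learning with changing action sets: Efficient algorithms with approximate regret bounds. \emph{ALT}, 2021.
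\bibitem[Hazan et~al.(2012)]{hks} E.~Hazan, S.~Kale, and S.~Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. \emph{COLT}, 2012.
\bibitem[Kalai et~al.(2008)]{kkms} A.~Kalai, A.~Klivans, Y.~Mansour, and R.~Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.}, 2008.
\bibitem[Kanade and Steinke(2014)]{ks} V.~Kanade and T.~Steinke. Learning hurdles for sleeping experts. \emph{ACM Trans. Comput. Theory}, 2014.
\bibitem[Kelley and Meka(2023)]{km} Z.~Kelley and R.~Meka. Strong bounds for 3-progressions. \emph{FOCS}, 2023.
\bibitem[Kleinberg et~al.(2010)]{kns} R.~Kleinberg, A.~Niculescu-Mizil, and Y.~Sharma. Regret bounds for sleeping experts and bandits. \emph{Machine Learning}, 2010.
\bibitem[Klivans and Servedio(2004)]{klse} A.~Klivans and R.~Servedio. Learning DNF in time $2^{\widetilde O(n^{1/3})}$. \emph{J. Comput. Syst. Sci.}, 2004.
\bibitem[Klivans and Sherstov(2010)]{klsh} A.~Klivans and A.~Sherstov. Lower bounds for agnostic learning via approximate rank. \emph{Computational Complexity}, 2010.
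\bibitem[Patel(2026)]{patel} S.~Patel. A separation between distribution-free SQ learning and dimension complexity. arXiv:2609.19780, 2026.
\bibitem[Takimoto and Warmuth(2003)]{tw} E.~Takimoto and M.~Warmuth. Path kernels and multiplicative updates. \emph{JMLR}, 2003.
\bibitem[Zhang(2025)]{zhang} T.~Zhang. Rank-induced PL mirror descent: A rank-faithful second-order algorithm for sleeping experts. arXiv:2509.18138, 2025.
\end{thebibliography}

\appendix
\section*{Appendix A: Full Proof of Theorem~\ref{thm:main}}
Sections A.1--A.5 prove Lemma~\ref{lem:enc}, and Sections A.6--A.7 deduce the theorem. Throughout, $k$ exceeds a large constant and $k\ge1+\log_2N\ge\sum_{j\le N}1/j$.

\subsection*{A.1 Links and heavy sets}

\begin{lemma}\label{lem:link}
Let $M\in\mathbb R^{U^j}$, $x\in\mathbb R_{\ge0}^U$ and $\alpha\ge0$. If $\ip vx\le\alpha$ for every link $v$ of $M$, then $|\ip{M}{x^{\otimes j}}|\le\alpha^j\|M\|$.
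\end{lemma}
\begin{proof}
We show $|\ip{M_S}{x^{\otimes(j-|S|)}}|\le\alpha^{j-|S|}\|M_S\|$ by downward induction on $|S|$. This is trivial if $|S|=j$ or $M_S=0$. Otherwise the left side is at most
\[
\alpha^{j-|S|-1}\sum_ix_i\|M_{Si}\|=\alpha^{j-|S|-1}\|M_S\|\ip vx,
\]
where $v$ is the link at $S$.
\end{proof}

\begin{lemma}\label{lem:heavy}
(a) If a direction $v$ has $\ip{v}{\bar X}\ge h/\sqrt n$, then some top set of $v$ is heavy for $X$.

(b) If $A_j$ is heavy for $X_j$ and $X_{j+1}\subseteq X_j\setminus A_j$ for each $j$, then $\sum_j\sqrt{|A_j|}\le\sqrt n/k^2$.
\end{lemma}
\begin{proof}
(a) Order the coordinates so that $v_1\ge\dots\ge v_n$, and put $v_{n+1}=0$. If no top set is heavy, summation by parts and Cauchy--Schwarz give
\[
\ip{v}{\bar X}\le\frac{k^3}{\sqrt n}\sum_j(v_j-v_{j+1})\sqrt j
=\frac{k^3}{\sqrt n}\sum_jv_j\big(\sqrt j-\sqrt{j-1}\big)
\le\frac{k^3}{\sqrt n}\Big(\sum_{j\le n}\frac1j\Big)^{1/2}<\frac h{\sqrt n}.
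\]
(b) The ratio $|X_j\cap A_j|/|X_j|$ is at most the sum of $1/i$ over $|X_j\setminus A_j|<i\le|X_j|$. These ranges are disjoint, so $\sum_jk^3\sqrt{|A_j|/n}\le k$.
\end{proof}

\subsection*{A.2 The size of the encoder}
The inner loop of a visit maintains $\ip{v_c}{\bar X}\ge\lambda_c$. So every deposit $x$ in $c$ satisfies
\begin{equation}\label{eq:dep}
1/\sqrt n\le\lambda_c\le\ip{v_c}{x}<h/\sqrt n .
\end{equation}
A visit makes at most $1+\log_2n\le k$ deposits, because each deposit either aborts the visit or at least halves $X$.

Once $U_c$ has been removed from $X$, we have $\ip{v_c}{\bar X}<1/\sqrt n$, so the visit cannot return to $c$. A removed set $A$ cannot become heavy again. By induction on depth, in each round every node is visited at most once and every cell receives at most one deposit. Since $a_t\le1\le N^{-d}m_c$,
\begin{equation}\label{eq:buf}
\text{the buffer of $c$ always has weight at most }2N^{-d}m_c .
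\end{equation}

Each flush multiplies $m_c$ by at least $1+N^{-d}$, and $N^d\le m_c\le N^d+W$. So a cell is flushed at most $2N^d\ln(1+W)=e^{O(dk)}$ times. Each of its tensors has at most $N^d$ links, so the cell has $e^{O(dk)}$ children of all kinds.

Only cells with deposits have child cells. By \eqref{eq:dep}, a tree of cells therefore has depth at most $1+2d\ln h$. The tree of nodes has depth at most $k$, since universes at least halve. The total number of nodes, cells and keys is thus
\[
e^{O(d^2k^2\ln k)}=e^{O(k^{52}\ln k)}.
\]
Each costs $e^{O(dk)}$ operations per round. For large $k$, it follows that $Q$ bounds the number of keys, the work per round, and $N^d$ times the number of cells.

\subsection*{A.3 The residual tensor is small}

\begin{lemma}\label{lem:Z}
At all times, every cell satisfies $\|Z_c\|\le6m_c\,(8h^2\sqrt n)^{-k}$.
\end{lemma}
\begin{proof}
Drop the index $c$ and put $\rho=((1+1/d)\lambda)^d$. Then $\rho^2\ge N^{-d}$ and $\rho\le3\lambda^d$.

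We first show $\|M\|\le2\rho m$ by induction over flushes. Initially $M=0$. Let a flush add weight $b$ and tensor $H$. The stopping rule of the inner loop and Lemma~\ref{lem:link} give $\ip{M}{x^{\otimes d}}\le\rho\|M\|$ for each buffered $x$. Also $\|H\|\le b$, since $\|x\|\le1$, and $b\le2\rho^2m$ by \eqref{eq:buf}. Hence
\[
\|M+H\|^2\le\|M\|^2+2\rho b\|M\|+b^2\le4\rho^2m^2+6\rho^2mb\le4\rho^2(m+b)^2 .
\]
In particular $\|M\|\le6\lambda^dm$.

Assume now that the store is nonempty. Write its vectors as $x_s=\alpha_sv+z_s$ with $z_s\perp v$, and let $a_s$ be their weights. Then
\[
\|M\|^2=\sum_{s,s'}a_sa_{s'}\big(\alpha_s\alpha_{s'}+\ip{z_s}{z_{s'}}\big)^d
=\sum_{j=0}^d\binom dj\Big\|\sum_sa_s\alpha_s^{d-j}z_s^{\otimes j}\Big\|^2 .
\]
Keep only the term $j=k$. Since $k$ is even and $\alpha_s\ge\lambda$,
\[
\|M\|^2\ge\binom dk\sum_{s,s'}a_sa_{s'}(\alpha_s\alpha_{s'})^{d-k}\ip{z_s}{z_{s'}}^k
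\ge(d/k)^k\lambda^{2(d-k)}\|Z\|^2 .
\]
Thus $\|Z\|\le6m(\lambda\sqrt{k/d})^k$. Finally, $\lambda<h/\sqrt n$ and $\sqrt{k/d}=1/(8h^3)$.
\end{proof}

\subsection*{A.4 The keys of a target set: proof of Lemma~\ref{lem:enc}(i)}
Fix the whole stream and a set $Y$. The following construction is used only in the analysis.

For each cell $c$, let $Y_{c,0}=Y\cap U_c$. For each version $r\ge1$ that occurs, start from $Y'=Y_{c,r-1}$ and repeat the following step for as long as $Y'\ne\emptyset$ and some link $v$ of version $r$ of $Z_c$ has $\ip{v}{\bar Y'}\ge h/\sqrt n$:
\begin{quote}
choose a top set $A$ of $v$ that is heavy for $Y'$, \emph{mark} the latent child of $c$ with universe $A$, and replace $Y'$ by $Y'\setminus A$.
\end{quote}
Call the result $Y_{c,r}$. A node is \emph{relevant} if every latent node on its path from the root, including itself, is marked at some point. Define
\[
K^\star_Y=\{(c,r):\ c\text{ belongs to a relevant node and }Y_{c,r}\ne\emptyset\}.
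\]

Fix a round, and call a node \emph{active} if it is relevant and visited. The parent of an active node is active. Consider an active node whose universe has size $n$. By Lemma~\ref{lem:heavy}(b), its visited explicit children have $\sum\sqrt{|A|}\le\sqrt n/k^2$. The same bound holds for all the marked children of any one of its cells. At most $k$ of its cells receive a deposit. Its active children therefore have
\[
\sum\sqrt{|A|}\le(k+1)\sqrt n/k^2\le\sqrt n/2 .
\]
Summing over depths, the active nodes have $\sum\sqrt{|U|}\le2\sqrt N$. So there are at most $2\sqrt N$ of them, and
\begin{equation}\label{eq:few}
\text{in each round, relevant nodes receive at most $2k\sqrt N\le R$ deposits.}
\end{equation}
This proves (i).

\subsection*{A.5 Errors of the encoding: proof of Lemma~\ref{lem:enc}(ii)}
Call a deposit of $\bar X$ in $c$ at version $r$ \emph{bad} if either
\begin{enumerate}
\item[(1)] it aborts the visit, or
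\item[(2)] $Y_{c,r}\neq\emptyset$ and $X\cap Y_{c,r}=\emptyset$.
\end{enumerate}

\begin{lemma}\label{lem:correct}
If no relevant node receives a bad deposit in round $t$, then $K_t\cap K_Y^\star=\emptyset$ if and only if $E_t\cap Y=\emptyset$.
\end{lemma}
\begin{proof}
If $(c,r)\in K_t\cap K_Y^\star$, then the deposited set $X\subseteq E_t$ meets $Y_{c,r}\subseteq Y$.

Conversely, let $i\in E_t\cap Y$. Take a deepest active node whose universe contains $i$; the root is one candidate. Its visit does not abort, so $i$ is eventually removed from $X$. It is not removed with a heavy set, since the corresponding explicit child would be active and contain $i$. So it is removed with some $U_c$, after a deposit at some version $r$, and $i\in Y_{c,0}$.

If $i\notin Y_{c,r}$, then $i$ lies in a marked latent child of $c$ that exists at version $r$. That child is active, contradicting the choice of node. Hence $Y_{c,r}\ne\emptyset$ and $(c,r)\in K_t\cap K^\star_Y$.
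\end{proof}

\begin{lemma}\label{lem:bad}
The bad deposits in a cell have total weight at most $16\cdot2^{-k}m$, where $m$ is the final value of $m_c$.
\end{lemma}
\begin{proof}
Write a deposit as $x=\alpha v_c+z$ with $z\perp v_c$. For any vector $y$ we have $\ip{Z_c}{y^{\otimes k}}=\sum a\ip zy^k$, summed over the store, and every term is nonnegative.

\emph{Type (1).} Let $y$ be the indicator vector of $U\setminus U_c$. By \eqref{eq:dep} and the definition of $U_c$,
\[
\alpha\ip{v_c}{y}\le\frac h{\sqrt n}\cdot\frac{n}{4h\sqrt n}=\frac14 .
\]
An aborting deposit has $\ip xy>1/2$, so $\ip zy>1/4$. By Lemma~\ref{lem:Z}, such deposits in the final store have weight at most
\[
4^k\ip{Z_c}{y^{\otimes k}}\le4^kn^{k/2}\|Z_c\|\le6\cdot2^{-k}m .
\]
The remaining ones lie in the final buffer.

\emph{Type (2).} We may assume $Y_{c,0}\ne\emptyset$. Let $r$ be the last version with $Y_{c,r}\neq\emptyset$, and let $y$ be the uniform probability vector on $Y_{c,r}$. The sets $Y_{c,0},Y_{c,1},\dots$ decrease, so every deposit of type (2) is made at a version at most $r$ and has $\ip xy=0$. Since $Y_{c,r}\subseteq U_c$,
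\[
|\ip zy|=\alpha\ip{v_c}{y}\ge\frac1{4hn}.
\]
Let $Z$ be version $r$ of $Z_c$. By the construction of $Y_{c,r}$, every link $v$ of $Z$ has $\ip vy<h/\sqrt n$; for $r=0$ there are no links. By Lemmas~\ref{lem:link} and~\ref{lem:Z}, the deposits of type (2) made before version $r$ have weight at most
\[
(4hn)^k\ip{Z}{y^{\otimes k}}\le6m\Big(4hn\cdot\frac h{\sqrt n}\cdot\frac1{8h^2\sqrt n}\Big)^k=6\cdot2^{-k}m .
\]
Those made at version $r$ lie in a single buffer.

By \eqref{eq:buf}, the two buffers add at most $4N^{-d}m\le4\cdot2^{-k}m$.
\end{proof}

By \eqref{eq:few} and Section A.2, the final values of $m_c$ over the cells of relevant nodes sum to at most $RW+Q$. By Lemmas~\ref{lem:correct} and~\ref{lem:bad}, the rounds in which the equivalence fails have weight at most
\[
16\cdot2^{-k}(RW+Q)\le16R2^{-k}W+Q .
\]
This completes the proof of Lemma~\ref{lem:enc}. \qed

\subsection*{A.6 From keys to scores}

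\begin{lemma}\label{lem:poly}
For every $K^\star\subseteq[Q]$ there is a vector $w^\star$ with $\|w^\star\|^2\le4^DP$ such that $\ip{w^\star}{\phi_t}=1$ if $K_t\cap K^\star=\emptyset$, and $|\ip{w^\star}{\phi_t}|\le2^{-k}$ if $1\le|K_t\cap K^\star|\le R$.
\end{lemma}
\begin{proof}
Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$, and put
\[
q(s)=\frac{\mathsf T_D(1+(1-s)/R)}{\mathsf T_D(1+1/R)} .
\]
The denominator is at least $\frac12(1+R^{-1/2})^D\ge\frac12\,2^{D/\sqrt R}\ge2^k$. Thus $q(0)=1$ and $|q|\le2^{-k}$ on $[1,R]$.

For integers $0\le s\le R$, Newton's formula gives $q(s)=\sum_{j\le\min(D,R)}c_j\binom sj$, where $c_j$ is the $j$th forward difference of $q$ at $0$. For these $j$ we have $|c_j|\le2^j$. Set $w^\star(S)=c_{|S|}$ if $S\subseteq K^\star$ and $|S|\le\min(D,R)$, and $w^\star(S)=0$ otherwise. Then $\ip{w^\star}{\phi_t}=q(|K_t\cap K^\star|)$ in both cases of the statement.
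\end{proof}

\begin{lemma}\label{lem:sur}
In every round and for every $i\in E_t$, we have $|g_{t,i}|\le Ga_t$ and
\[
a_t-\ell'_{t,i}\le\ip{s_t}{g_t}-g_{t,i}+\eps a_t/8 .
\]
\end{lemma}
\begin{proof}
If some score is at least $2$, then $|g_{t,i}|\le a_t$ and $\ip{s_t}{g_t}-g_{t,i}\ge a_t$, which suffices.

Otherwise every $j\in I_t$ has $p_t(j)\ge\frac{\eps/(8N)}{2N}=1/G$, and so $\ell'_{t,j}\le Ga_t$. This gives $|g_{t,i}|\le Ga_t$. The choice of $p_t$ makes $\sum_{j\in I_t}s_{t,j}(\ell'_{t,j}-a_t)=0$. Hence
\[
\ip{s_t}{g_t}=-a_t\sum_{j\in E_t\setminus I_t}s_{t,j}\ge-\eps a_t/8 .
\]
Finally, $-g_{t,i}\ge a_t-\ell'_{t,i}$.
\end{proof}

\subsection*{A.7 Proof of Theorem~\ref{thm:main}}
An \emph{epoch} is a run of rounds between resets; the last one is cut off at $T$. Consider an epoch of total weight $W$. Since $\ln B_0=O(D\ln Q)=O(N^{1/4}k^{55})$ and $N\le2^k$, we have
\[
W\le1+8B_0/\eps\le\exp(e^k)
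\]
for large $C_0$. So Lemma~\ref{lem:enc} applies. It holds for every stream, so it does not matter that $a_t$ depends on the encoder's output.

Fix a ranking $\sigma$, and let $Y_i$ be the set of experts ranked above $i$. Let $w_i^\star$ be the vector that Lemma~\ref{lem:poly} gives for $K^\star_{Y_i}$, and put $s^\star_{t,i}=\ip{w_i^\star}{\phi_t}$. For $i\in E_t$, we have $i=\sigma(E_t)$ exactly when $E_t\cap Y_i=\emptyset$.

By Lemma~\ref{lem:enc}(i), the error $|s^\star_{t,i}-\ind\{i=\sigma(E_t)\}|$ is always at most $2$. By Lemma~\ref{lem:enc}(ii), for each $i$ it is at most $2^{-k}$ outside rounds of weight $16R2^{-k}W+Q$. Summing over the epoch and over awake $i$,
\begin{equation}\label{eq:approx}
\sum_t\big(\ip{s_t^\star}{g_t}-g_{t,\sigma(E_t)}\big)\le NG\big(33R2^{-k}W+2Q\big)\le\eps W/8+2NGQ .
\end{equation}
The last step uses $k\ge C_0\log_2(N/\eps)$.

Next, expand and telescope $\sum_i\|w_i-w_i^\star\|^2$ along the updates. Using $\|\phi_t\|^2\le P$ and $a_t^2\le a_t$, this gives
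\begin{equation}\label{eq:ogd}
\sum_t\ip{s_t-s_t^\star}{g_t}\le\frac{N4^DP}{2\eta}+\frac\eta2NG^2PW=\frac{N4^DP}{2\eta}+\eps W/8 .
\end{equation}

Apply Lemma~\ref{lem:sur} with $i=\sigma(E_t)$, and add \eqref{eq:approx} and \eqref{eq:ogd}. The regret to $\sigma$ within the epoch is at most $3\eps W/8+B_0$. Every completed epoch has $B_0\le\eps W/8$. With $W_T=\sum_{t\le T}a_t$, summing over epochs gives
\[
\Reg_T(\sigma)=W_T-\Lambda_T(\sigma)\le\eps W_T/2+B_0 .
\]
Since $(1-\eps/2)^{-1}\le1+\eps$, this rearranges to $\Reg_T(\sigma)\le\eps\Lambda_T(\sigma)+2B_0$. Averaging over $\sigma\sim\PL_u$ and using \eqref{eq:mix} gives the same bound for $u$.

A round costs $O(Q+NDP)$ operations. Both this and $2B_0$ are $\exp(O(N^{1/4}k^{55}))$, and $k=O(\ln(N/\eps))$. \qed

\section*{Appendix B: Full Proof of Theorem~\ref{thm:second}}

\paragraph{Algorithm.}
Let $\eta_t=\sqrt{\Gamma/(\Gamma+V_{t-1})}$. Give each ranking $\sigma$ probability proportional to $\PL_\pi(\sigma)e^{-\eta_tL_{t-1}(\sigma)}$, and let $p_t$ be the resulting law of $\sigma(E_t)$.

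A ranking is a path from $[N]$ to $\emptyset$ that deletes one expert at each step, highest first. Its unnormalized probability is a product over these steps, in which $S\to S\setminus\{i\}$ contributes
\[
\frac{\pi_i}{\pi(S)}\exp\Big(-\eta_t\sum_{s<t:\ i\in E_s\subseteq S}\ell_{s,i}\Big).
\]
A forward and a backward pass over the subsets give the probability of every step in $O(N2^N)$ operations. For $i\in E_t$, we obtain $p_t(i)$ by summing over the steps that delete $i$ from some $S\supseteq E_t$.

\paragraph{Regret.}
Let $\Phi_t(\eta)=-\eta^{-1}\ln\E_{\PL_\pi}e^{-\eta L_t(\sigma)}$, which is nonincreasing in $\eta$. The inequality $e^x\le1+x+x^2$ for $x\le1$ gives
\[
\ip{p_t}{\ell_t}\le\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)+\eta_t(V_t-V_{t-1}).
\]
Since $\eta_t$ is nonincreasing, the differences of $\Phi$ sum to at most $\Phi_T(\eta_T)$. By Jensen's inequality and \eqref{eq:mix},
\[
\Phi_T(\eta_T)\le L_T(u)+J(u)/\eta_T\le L_T(u)+J(u)\big(1+\sqrt{V_T/\Gamma}\big).
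\]
Since $\Gamma+V_{t-1}\ge V_t$, we also have $\sum_t\eta_t(V_t-V_{t-1})\le2\sqrt{\Gamma V_T}$. This proves the regret bound.

\paragraph{The divergence of two PL laws.}
Let $\delta=\KL(u\|\pi)$, $\pi_0=\min_i\pi_i$ and $m=7\delta/\pi_0$. Write $u^S$ and $\pi^S$ for the normalized restrictions to $S$. By the chain rule,
\[
J(u)=\E\sum_{j=1}^N\KL(u^{S_j}\|\pi^{S_j}),
\]
where $S_j$ consists of the last $j$ experts of $\sigma\sim\PL_u$. Put $\psi(x)=x\ln x-x+1\ge0$. The chain rule for the partition $\{S,S^c\}$ gives
\[
\delta\ge u(S)\,\KL(u^S\|\pi^S)\qquad\text{and}\qquad\delta\ge\pi(S)\,\psi\big(u(S)/\pi(S)\big).
\]

If $u(S_j)\ge\pi(S_j)/2$, the $j$th term is at most $2\delta/(j\pi_0)$. These terms sum to at most $2\delta\ln(eN)/\pi_0$.

Otherwise $\pi(S_j)\le7\delta$, because $\psi>1/7$ on $[0,1/2]$. Then $j\le m$, and the $j$th term is at most $\ln(\pi(S_j)/\pi_0)\le\ln m$. If such terms exist, they sum to at most $\min\{m,N\}\ln m\le m\ln(eN)$.

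Together, $J(u)\le9\delta\ln(eN)/\pi_0$. For uniform $\pi$ we also have $J(u)\le\ln N!$, so $J(u)\le\Gamma$ in the last assertion of the theorem. \qed

\section*{Appendix C: Full Proof of Theorem~\ref{thm:lower}}

\paragraph{Construction.}
Let $m=2^j$ be the largest power of two with $m\le\kappa N/4$. Then $j\ge1$ and $m>\kappa N/8$. Fix the order of $m-1$ reference experts, and insert each of $m$ further experts by a binary search of $j$ comparisons.

Each comparison lasts $n_0=\lfloor T/(mj)\rfloor\ge T/(2mj)$ rounds, in which only the two compared experts are awake. In each round an independent fair coin gives loss $1$ to one of them and $0$ to the other. The expert with the smaller total is declared higher, with ties broken by index. Leftover rounds have one awake expert. Some order $\sigma$ of the $2m-1$ experts agrees with all the declarations.

\paragraph{Regret.}
In each comparison the learner has expected loss $n_0/2$. By Khintchine's inequality, $\sigma$ has expected loss at most $n_0/2-\sqrt{n_0/8}$. The sequence does not depend on the learner's play, so some fixed sequence forces expected regret at least
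\[
mj\sqrt{n_0/8}\ge\sqrt{Tmj}/4
\]
against its order $\sigma$.

\paragraph{The comparator.}
Give these experts the weights $\xi,\xi^2,\dots,\xi^{2m-1}$ in the order $\sigma$, give every other expert weight $1$, and normalize to obtain $u$. As $\xi\to0$, we have $L_T(u)\to L_T(\sigma)$ and
\[
\KL(u\|\pi)\to\ln\frac N{N-2m+1}<-\ln(1-\kappa/2)\le\kappa .
\]
Since $mj=\Omega(\kappa N\ln(\kappa N))$, a small enough $\xi$ proves the theorem. \qed

\end{document}
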